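\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hb}{\widehat{\beta}}

\begin{document}

\title{\bf Optimal differentially private estimation of homophily in the generalized $\beta$-model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much accuracy must be given up to measure homophily in a network whose edges are private? We study this question in the generalized $\beta$-model, with $n$ degree parameters $\beta$ and a homophily parameter $\gamma$, under $(k_n,\epsilon_n)$-edge differential privacy. Put $s_n=k_n/\epsilon_n$. For dense networks, Yan (2023) obtained the error bound $(1+s_n)\log n/n$ for $\gamma$ when $s_n=o(n/\log n)$. We construct a private estimator with error of order $M_n^{-1/2}+s_n/M_n$, where $M_n$ is the expected number of edges. The bound holds at every level of sparsity, provided that $\gamma$ is bounded, the degree parameters are bounded above and the covariates are bounded and nondegenerate. For $\epsilon_n\le1$ it is minimax optimal, and it could not be improved even if $\beta$ were known. In dense networks it equals $1/n+s_n/n^2$, so consistency extends to $s_n=o(n^2)$. The key fact is that changing one edge of an arbitrary graph moves the whole matrix of fitted edge probabilities by a bounded amount in $\ell_1$ norm. We also obtain the optimal uniform rate for $\beta$, treat degree parameters diverging in both directions, and show that every estimator based on the Laplace-perturbed sufficient statistics can lose a factor $n^{1/2}$.
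\end{abstract}

\section{Introduction}

The ties in a social network are often confidential, while the general patterns they form are of public interest. Differential privacy [\cite{DMNS}] makes it possible to publish the patterns with a guarantee for the ties. Its $(k,\epsilon)$-edge version [\cite{NRS,Hay}] requires that altering $k$ edges changes the probability of any output by a factor of at most $e^\epsilon$. The statistical question is how accurate an estimator can be under this constraint.

For the $\beta$-model without covariates [\cite{CDS}], much is known. \cite{KS} proved consistency and asymptotic normality for an estimator based on noisy degrees. \cite{Chang} analysed a moment estimator computed from randomly flipped edges. \cite{MN} found the private minimax $\ell_2$ risk up to logarithmic factors, assuming bounded parameters and hence a dense network. Without privacy, \cite{Feng} gave rate-optimal estimators of single degree parameters in sparse networks.

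When covariates are observed, the main target is usually their coefficient $\gamma$, which measures homophily, and the $n$ degree parameters are a nuisance. Non-private theory for this model was developed by \cite{Graham} and \cite{YJFL}, and more recently by \cite{YLZ}. The private problem was first studied by \cite{Yan}, and \cite{Luo} considered a directed version. Yan adds Laplace noise to the sufficient statistics and solves the resulting moment equations. Let $s_n=k_n/\epsilon_n$, let $1/b_n$ be the smallest edge variance, and let $n^2/\rho_n$ be the information about $\gamma$. For covariates of unit size, Theorem 1 of that paper assumes
\begin{equation}\label{eq:yan-cond}
b_n^2\tilde\epsilon_n=o\big(\sqrt{n/\log n}\big),\qquad b_n^6\rho_n^2(1+s_n)=o(n/\log n),
\end{equation}
where $\tilde\epsilon_n=1+4s_n\sqrt{\log n/n}$. It bounds the errors for $\gamma$ and $\beta$, respectively, by
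\begin{equation}\label{eq:yan-rate}
O_p\big(\rho_nb_n^3(1+s_n)\log n/n\big)\quad\text{and}\quad O_p\big(b_n\tilde\epsilon_n\sqrt{\log n/n}\big).
\end{equation}
We know of no better private bound for $\gamma$ in this model, and of no lower bound. The approach needs all $n$ degree parameters to be estimated accurately from noisy data before anything is learned about $\gamma$.

We show that this is unnecessary. Our contributions are the following.
First, we prove that the profile score for $\gamma$, with the degree parameters maximized out under an upper bound, has global sensitivity bounded independently of $n$. This holds over all graphs, however atypical.
Second, we use the score to construct a private estimator with
\[
\|\hg-\gamma^*\|=O_p\big(M_n^{-1/2}+s_n/M_n\big),
\]
where $M_n$ is the expected number of edges, and we prove a matching lower bound. No lower bound on the degree parameters is needed. In dense networks the privacy term in \eqref{eq:yan-rate} is reduced by a factor $n\log n$, and the range of consistency grows from $s_n=o(n/\log n)$ to $s_n=o(n^2)$.
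Third, we show that a new release is needed: no function of the noisy sufficient statistics attains this rate at all privacy levels.
Finally, for Yan's own estimator we weaken \eqref{eq:yan-cond} and sharpen \eqref{eq:yan-rate}.

Several tools are borrowed. The estimator is drawn by the $K$-norm gradient mechanism of \cite{RA}, a form of the exponential mechanism [\cite{MT}]. That mechanism takes a sensitivity bound as input, and supplying one for the profile score is our main task. The profile function and its Jacobian are used in the analysis of \cite{Yan}. Private estimation of one coordinate of a larger parameter is studied for independent samples by \cite{ADT} and \cite{Brown}. Our sensitivity bound amounts to a bound on the $\ell_1$ length of electrical flows, a quantity studied for other graphs by \cite{KM} and \cite{SRS}. A related stability theorem for maximum entropy tables is due to \cite{LM}. The lower bounds use the standard packing and coupling arguments [e.g., \cite{HT,ASZ}].

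Section \ref{sec:model} sets out the model and the privacy notion. Section \ref{sec:release} defines the release and the estimators. Section \ref{sec:asym} states the upper and lower bounds, and Section \ref{sec:sum} discusses what remains open. The proofs are in Section \ref{sec:app}.

\section{Model and differential privacy}\label{sec:model}

\subsection{Generalized $\beta$-model}

We observe a simple undirected graph on $n\ge3$ nodes with adjacency matrix $(a_{ij})$. Each pair has a public, nonrandom covariate $z_{ij}=z_{ji}\in\R^p$, with $p$ fixed. We write $\|\cdot\|$ for the Euclidean norm and choose units so that $\max_{i<j}\|z_{ij}\|=1$. Let $\mu(t)=e^t/(1+e^t)$ and
\[
\pi_{ij}=\beta_i+\beta_j+z_{ij}^\top\gamma,\qquad \mu_{ij}(\beta,\gamma)=\mu(\pi_{ij}),\qquad w_{ij}(\beta,\gamma)=\mu'(\pi_{ij}).
\]
The $a_{ij}$, $i<j$, are independent Bernoulli variables with means $\mu^*_{ij}$ and variances $w_{ij}^*$. A star denotes evaluation at the true parameter $(\beta^*,\gamma^*)$, which may depend on $n$. The log-likelihood is
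\[
d^\top\beta+y^\top\gamma-\sum_{i<j}\log(1+e^{\pi_{ij}}),\qquad d_i=\sum_{j\ne i}a_{ij},\quad y=\sum_{i<j}a_{ij}z_{ij}.
\]
The maximum likelihood estimator (MLE) solves the moment equations
\begin{equation}\label{eq:moment}
\sum_{j\ne i}\mu_{ij}(\beta,\gamma)=x_i\quad(i=1,\dots,n),\qquad \sum_{i<j}z_{ij}\mu_{ij}(\beta,\gamma)=y'
\end{equation}
with $(x,y')=(d,y)$.

\subsection{Differential privacy}

\begin{definition}
A randomized function $\mathcal A$ of the graph is $(k,\epsilon)$-edge differentially private if $\P(\mathcal A(G)\in E)\le e^\epsilon\,\P(\mathcal A(G')\in E)$ for all measurable $E$ and all graphs $G,G'$ that differ in at most $k$ edges.
\end{definition}

Two releases that use independent randomness and are each $(k,\epsilon/2)$-private are jointly $(k,\epsilon)$-private. Any function of a private release is private. Throughout, $s_n=k_n/\epsilon_n$.

\section{Releasing network statistics and estimation}\label{sec:release}

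\subsection{Releasing}

The curator chooses a public integer $B\ge1$ and a public constant $R\ge2$. Put
\[
\Gamma=\{\gamma:\|\gamma\|\le R\},\qquad \Lambda=24(2B+1)e^{2R+1}.
\]
For $x\in(0,\infty)^n$ and $\gamma\in\Gamma$, define
\begin{equation}\label{eq:profile}
\beta(x,\gamma)=\mathop{\rm argmax}_{\beta\in(-\infty,B]^n}\Big\{x^\top\beta-\sum_{i<j}\log(1+e^{\pi_{ij}})\Big\}.
\end{equation}
The objective is strictly concave and is at most $x^\top\beta$, so there is exactly one maximizer. Write $\mu_{ij}[x,\gamma]$ and $w_{ij}[x,\gamma]$ for the values of $\mu_{ij}$ and $w_{ij}$ at $(\beta(x,\gamma),\gamma)$. The following deterministic fact underlies the paper.

\begin{proposition}\label{prop:stable}
For all $x,x'\in(0,\infty)^n$ and $\gamma,\gamma'\in\Gamma$,
\begin{align}
\sum_{i<j}\big|\mu_{ij}[x,\gamma]-\mu_{ij}[x',\gamma]\big|&\le\Lambda\|x-x'\|_1,\label{eq:lip-x}\\
\|\beta(x,\gamma)-\beta(x,\gamma')\|_\infty&\le\Lambda\|\gamma-\gamma'\|.\label{eq:lip-g}
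\end{align}
\end{proposition}

For $x\in\R^n$ let $x^+$ have entries $\max(x_i,1/n)$. Define the profile score, up to sign, by
\[
Q_c(\gamma)=\sum_{i<j}z_{ij}\mu_{ij}[d^+,\gamma]-y .
\]
It is computed from the exact degrees and is never published. The curator releases one draw $\hg$ from the density on $\Gamma$ proportional to
\begin{equation}\label{eq:kng}
\exp\{-\|Q_c(\gamma)\|/\sigma\},\qquad \sigma=12\Lambda s_n .
\end{equation}
As in \cite{Yan}, the curator also releases $\tilde d=d+\xi$. The $\xi_i$ are independent integer variables with $\P(\xi_i=m)\propto e^{-|m|/(4s_n)}$.

\subsection{Estimation}

We estimate $\gamma$ by $\hg$ and $\beta$ by $\hb=\beta(\tilde d^+,\hg)$. Both are defined for every graph, and neither needs knowledge of the network density.

\begin{proposition}\label{prop:private}
The triple $(\tilde d,\hg,\hb)$ is $(k_n,\epsilon_n)$-edge differentially private.
\end{proposition}

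For comparison, \cite{Yan} releases $\tilde d$ and $\tilde y=y+\eta$. The coordinates of $\eta$ are independent Laplace variables with scale $2ps_n\max_{i<j}\|z_{ij}\|_\infty$. We write $(\check\beta,\check\gamma)$ for the estimator of that paper, which solves \eqref{eq:moment} with $(x,y')=(\tilde d,\tilde y)$.

\section{Asymptotic properties}\label{sec:asym}

For positive symmetric weights $w=(w_{ij})_{i\ne j}$, define symmetric matrices $V(w)$ and $H(w)$ by
\begin{equation}\label{eq:VH}
u^\top V(w)u=\sum_{i<j}w_{ij}(u_i+u_j)^2,\qquad
h^\top H(w)h=\min_{u\in\R^n}\sum_{i<j}w_{ij}(z_{ij}^\top h-u_i-u_j)^2 .
\end{equation}
Then $V=(v_{ij})=V(w^*)$ is the covariance matrix of $d$, and $H=H(w^*)$ is the information for $\gamma$ after profiling out $\beta$. Put
\[
M_n=\sum_{i<j}\mu^*_{ij},\qquad D_n=\min_i\E d_i,\qquad I_n=\lambda_{\min}(H),\qquad \nu_n=\|V^{-1}\|_\infty,
\]
where the last norm is the largest absolute row sum. We assume $I_n>0$, which is identifiability. Clearly $I_n\le M_n$. Let
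\[
\ell_n=\log(eBM_n/I_n),\qquad \delta_n=\sqrt{\nu_n\log n}+s_n\nu_n\log n .
\]
Set $b_n=\max_{i<j}1/w^*_{ij}\ge4$ and $\rho_n=n^2/I_n\ge8$. These are no larger than the quantities with the same names in \cite{Yan}. By \cite{HLW}, $\|V(w)^{-1}\|_\infty\le(3n-4)/\{2(n-1)(n-2)\min w_{ij}\}$, so $\nu_n=O(b_n/n)$. We use this bound only to compare results.

\subsection{Consistency}

For the new estimator we assume
\begin{equation}\label{eq:A}
\max_i\beta_i^*\le B-1,\qquad \|\gamma^*\|\le R-1 .
\end{equation}
With $B$ fixed, this keeps edge probabilities away from one but lets them be arbitrarily small. Hubs, bounded degrees and isolated nodes are all allowed. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A} with $B$ fixed. If $r_n:=(\sqrt{M_n}+s_n\ell_n)/I_n\to0$, then
\[
\|\hg-\gamma^*\|=O_p(r_n).
\]
If also $(1+s_n)\log n=o(D_n)$, then
\[
\|\hb-\beta^*\|_\infty=O_p\Big(\sqrt{\frac{\log n}{D_n}}+\frac{s_n\log n}{D_n}+r_n\Big).
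\]
\end{theorem}

Call the covariates \emph{nondegenerate} if $I_n\ge c_0M_n$ for a constant $c_0>0$. Then $\ell_n$ is bounded, and since $M_n\ge D_n$ we obtain the following.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:A} with $B$ fixed and nondegenerate covariates. Then
\[
\|\hg-\gamma^*\|=O_p\Big(\frac1{\sqrt{M_n}}+\frac{k_n}{\epsilon_nM_n}\Big),\qquad
\|\hb-\beta^*\|_\infty=O_p\Big(\sqrt{\frac{\log n}{D_n}}+\frac{k_n\log n}{\epsilon_nD_n}\Big),
\]
each bound being valid whenever its own rate tends to zero.
\end{corollary}

\begin{remark}\label{rem:nondeg}
Suppose there are two groups, with $z_{ij}=1$ within groups and $z_{ij}=0$ between them. Under \eqref{eq:A} with $B$ fixed, this covariate is nondegenerate if $M_n\to\infty$ and each group carries a fixed fraction of the total expected degree. Indeed, let $e_{ij}=z_{ij}-u_i-u_j$. For $i\ne i'$ in one group and $j\ne j'$ in the other, $e_{ii'}+e_{jj'}-e_{ij}-e_{i'j'}=2$, so the four squares sum to at least one. Multiply by $\exp(\beta_i^*+\beta_{i'}^*+\beta_j^*+\beta_{j'}^*)$, sum over such quadruples and apply Lemma \ref{lem:theta} below.
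\end{remark}

\begin{remark}
The choice $k_n=n-1$ protects all the edges of any one node at once. For fixed $\epsilon_n$ it is excluded by \eqref{eq:yan-cond}. Corollary \ref{cor:main} then gives consistency of $\hg$ as soon as the average expected degree diverges, and the non-private rate $1/n$ in dense networks.
\end{remark}

Edge probabilities may tend to zero and to one simultaneously if $B$ is allowed to grow.

\begin{theorem}\label{thm:grow}
Assume \eqref{eq:A}, where $B$ may depend on $n$, and put $r_n'=B(n+s_n\ell_n)/I_n$. If $B^2\nu_n\log n\to0$ and $B^2r'_n\to0$, then $\|\hg-\gamma^*\|=O_p(r'_n)$. If also $B\delta_n\to0$, then $\|\hb-\beta^*\|_\infty=O_p(\delta_n+Br'_n)$.
\end{theorem}

\begin{remark}
Take $B=\lceil2\log n\rceil$ and $\|\gamma^*\|\le R-1$. By Lemma \ref{lem:type}, the bound on $\beta^*$ in \eqref{eq:A} then holds automatically for large $n$ when $b_n\le n$. Hence $b_n=o(n/\log^3n)$ and $\rho_n(n+s_n\log n)=o(n^2/\log^3n)$ suffice for
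\[
\|\hg-\gamma^*\|=O_p\Big(\frac{\rho_n\log n}{n}+\frac{\rho_ns_n\log^2n}{n^2}\Big).
\]
Both conditions follow from \eqref{eq:yan-cond}, and the factor $b_n^3$ in \eqref{eq:yan-rate} has disappeared.
\end{remark}

The same tools improve the guarantee for the moment estimator. No public bounds are involved, and $\gamma^*$ may diverge.

\begin{theorem}\label{thm:moment}
Let $L_n=\min\{b_n,\ e^{2\|\gamma^*\|}(\log b_n+\|\gamma^*\|)\}$ and $r''_n=L_nn(1+s_n^2\nu_n)/I_n$. If $L_n\delta_n\to0$ and $L_n^2r''_n\to0$, then $(\check\beta,\check\gamma)$ exists with probability tending to one, and
\[
\|\check\gamma-\gamma^*\|=O_p(r''_n),\qquad\|\check\beta-\beta^*\|_\infty=O_p(\delta_n+L_nr''_n).
\]
\end{theorem}

\begin{remark}
This contains Theorem 1 of \cite{Yan} for covariates of unit size. Since $L_n\le b_n$ and $\nu_n=O(b_n/n)$, we have $\delta_n=O(b_n\tilde\epsilon_n\sqrt{\log n/n})$ and $r_n''=O(b_n^2\rho_n(1+s_n^2/n)/n)$. Under \eqref{eq:yan-cond} we have $s_n\le n$ eventually, so $1+s_n^2/n$ is at most both $1+s_n$ and $\tilde\epsilon_n\sqrt{1+s_n}$. It follows that our two conditions hold, that $r_n''=O(b_n^2\rho_n(1+s_n)/n)$, and that $L_nr_n''=o(\tilde\epsilon_n/\sqrt n)$. These imply \eqref{eq:yan-rate}.
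\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $\epsilon_n\le1$ and $c=1/200$. In (1) and (2), the covariates and $(\beta^*,\gamma^*)$ are arbitrary, and $T$ is any $(k_n,\epsilon_n)$-edge differentially private estimator.

\smallskip\noindent
(1) Let $r=c\min\{1,\ M_n^{-1/2}+s_n/M_n\}$ and let $\|\gamma'-\gamma^*\|=2r$. Then
\[
\max_{\gamma\in\{\gamma^*,\gamma'\}}\P_{\beta^*,\gamma}(\|T-\gamma\|\ge r)\ge1/10 .
\]
(2) Suppose at least $\sqrt n$ nodes have expected degree at most $D$. Let
\[
r=c\min\big\{1,\ \sqrt{\log n/D}+s_n\log n/D\big\},
\]
and let $\beta^{(i)}$ be $\beta^*$ with its $i$th coordinate lowered by $2r$. For all large $n$,
\[
\max_i\P_{\beta^{(i)},\gamma^*}(\|T-\beta^{(i)}\|_\infty\ge r)\ge1/2 .
\]
(3) Take the covariate of Remark \ref{rem:nondeg} with two groups of size $n/2$, all $\beta_i^*$ equal, and $\gamma^*=0$. Let $s_n\ge\sqrt n$ and $r=c\min\{1,\sqrt n\,s_n/M_n\}$. Every estimator of $\gamma$ based on $(\tilde d,\tilde y)$ has error at least $r$ with probability at least $1/10$, at one of the parameters $(\beta^*,0)$ and $(\beta^*-r\mathbf 1,2r)$.
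\end{theorem}

\begin{remark}
The alternatives in (1) and (2) change $M_n$, $D_n$ and $I_n$ by bounded factors and can be chosen to respect \eqref{eq:A}. Our upper bounds hold along arbitrary sequences of parameters, hence uniformly. So the rate for $\gamma$ in Corollary \ref{cor:main} is minimax optimal for $\epsilon_n\le1$, and \emph{uniformly consistent private estimation of $\gamma$ is possible in that setting if and only if $k_n/\epsilon_n=o(M_n)$}. Since (1) keeps $\beta^*$ fixed, not knowing the degree parameters costs only a constant factor. The rate for $\beta$ is optimal whenever $\sqrt n$ nodes have expected degree $O(D_n)$.
\end{remark}

\begin{remark}
In dense networks with $n\le s_n\le n^{3/2}$, part (3) shows that any use of $(\tilde d,\tilde y)$ loses a factor of order at least $\sqrt n$ against $\hg$. For $n^{3/2}\le s_n=o(n^2)$ that release admits no uniformly consistent estimator, whereas $\hg$ is consistent. Part (3) also shows that the limit law at rate $1/n$ in Theorem 3 of \cite{Yan} cannot hold in general beyond $s_n=O(\sqrt n)$.
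\end{remark}

\subsection{Asymptotic distribution of $\hg$}

\begin{theorem}\label{thm:equiv}
Assume \eqref{eq:A} with $B$ fixed, nondegenerate covariates, $\log n=o(D_n)$ and $s_n=o(M_n)$. Then the non-private MLE $\bar\gamma$ exists with probability tending to one, and $\|\hg-\bar\gamma\|=O_p(s_n/M_n)$. In particular, $H^{1/2}(\hg-\bar\gamma)=o_p(1)$ if $s_n=o(\sqrt{M_n})$.
\end{theorem}

Thus, when $s_n=o(\sqrt{M_n})$, any limit law for $H^{1/2}(\bar\gamma-\gamma^*)$ holds unchanged for $\hg$. For example, the normal limit of \cite{Graham} for dense networks carries over for all $s_n=o(n)$, with the same variance and the same incidental parameter bias. By Theorem \ref{thm:lower}(1), the non-private rate is unattainable when $\epsilon_n\le1$ and $s_n/\sqrt{M_n}\to\infty$.

\section{Summary and discussion}\label{sec:sum}

Profiling out the degree parameters before adding randomness removes their effect on the private rate for $\gamma$. That rate is $M_n^{-1/2}+k_n/(\epsilon_nM_n)$, and it is attained even where uniformly consistent estimation of $\beta$ is impossible.

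There are several limitations. Optimality is proved for fixed $B$ and $R$ and nondegenerate covariates; we do not claim that Theorems \ref{thm:grow} and \ref{thm:moment} are sharp. The mechanism needs a curator who sees the exact statistics, and it treats covariates as public. The constant $\Lambda$ is explicit but conservative, and we have not studied finite-sample performance. Confidence intervals would also require private estimates of the bias and variance of the MLE, which we have not developed.

\section{Appendix}\label{sec:app}

Constants $c,c',C$ and those implied by $\lesssim$ and $\asymp$ are positive, do not depend on $n$, and may change from line to line. They depend on $B$ only where $B$ is assumed fixed. ``With high probability'' means with probability tending to one. For a symmetric array $f$, put $\|f\|_{\max}=\max_{i<j}|f_{ij}|$ and $\|f\|_1=\sum_{i<j}|f_{ij}|$. We write $\osc(\phi)=\max\phi-\min\phi$.

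\subsection{Preliminaries}

We will repeatedly use
\begin{equation}\label{eq:mu}
\tfrac14e^{-|t|}\le\mu'(t)\le e^{-|t|},\qquad \mu'\le\mu,\qquad |(\log\mu')'|\le1 .
\end{equation}
In particular, changing every $\pi_{ij}$ by at most $t$ changes the weights, and hence the quadratic form $H(w)$, by a factor of at most $e^t$.

\begin{lemma}\label{lem:block}
Consider a finite connected graph with symmetric conductances $c_{ij}\ge0$. Let $P,P'$ be disjoint vertex sets, and suppose there are positive numbers $\alpha_i$ with $\alpha_i\alpha_j\le c_{ij}\le\kappa\alpha_i\alpha_j$ for $i\in P$, $j\in P'$, where $\kappa\ge1$. Let $f_{ij}=-f_{ji}\in[-1,1]$ vanish except on edges between $P$ and $P'$. If
\begin{equation}\label{eq:kirch}
\sum_jc_{ij}(\phi_i-\phi_j)=\sum_jc_{ij}f_{ij}\qquad\text{for every vertex } i,
\end{equation}
then $\osc(\phi)\le3\kappa$.
\end{lemma}

\begin{proof}
We may assume $\phi$ is not constant, so $P$ and $P'$ are nonempty. Let $A,A'$ be their total $\alpha$-weights, and let $m,m'$ be the $\alpha$-weighted means of $\phi$ over them. Multiplying \eqref{eq:kirch} by $\phi_i$, summing and applying Cauchy--Schwarz gives
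\[
\mathcal E:=\sum_{\{i,j\}}c_{ij}(\phi_i-\phi_j)^2=\sum_{i\in P,\,j\in P'}c_{ij}f_{ij}(\phi_i-\phi_j)\le(\kappa AA'\mathcal E)^{1/2}.
\]
So $\mathcal E\le\kappa AA'$. Jensen's inequality gives $AA'(m-m')^2\le\mathcal E$, whence $|m-m'|\le\sqrt\kappa$.

By connectedness, some maximizer $i$ of $\phi$ has a neighbour with a smaller value. The left side of \eqref{eq:kirch} is then positive, so $i\in P\cup P'$; say $i\in P$. All terms on the left are nonnegative. Keeping those with $j\in P'$ gives $\alpha_iA'(\phi_i-m')\le\kappa\alpha_iA'$. Hence $\max\phi\le\max(m,m')+\kappa$. In the same way $\min\phi\ge\min(m,m')-\kappa$, and so $\osc(\phi)\le2\kappa+\sqrt\kappa$.
\end{proof}

Say that positive symmetric weights $w$ are of \emph{type} $(N,\kappa)$ if the nodes can be partitioned into at most $N$ classes with the following property. For each class $P$ there are positive $\alpha_i,\alpha_j'$ such that $\alpha_i\alpha'_j\le w_{ij}\le\kappa\alpha_i\alpha_j'$ for all $i\in P$ and all $j\ne i$.

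\begin{lemma}\label{lem:wls}
Let $w$ be of type $(N,\kappa)$, let $K$ be a nonnegative diagonal matrix, and let $f$ be a symmetric array. Then the solution $u=u(f)$ of
\begin{equation}\label{eq:wls}
\big[(V(w)+K)u\big]_i=\sum_{j\ne i}w_{ij}f_{ij},\qquad i=1,\dots,n,
\end{equation}
satisfies $\|u\|_\infty\le6N\kappa\|f\|_{\max}$.
\end{lemma}

\begin{proof}
Assume $\|f\|_{\max}\le1$. Form a graph with two copies $i^+,i^-$ of each node, and give the edge $i^+j^-$ conductance $w_{ij}$ for $i\ne j$. If $K\ne0$, add a vertex $o$ joined to both $i^+$ and $i^-$ with conductance $K_{ii}$. The graph is connected because $n\ge3$. Put $F_{i^+j^-}=f_{ij}=-F_{j^-i^+}$, and $F=0$ on edges at $o$. By \eqref{eq:wls}, the potential $\phi_{i^\pm}=\pm u_i$, $\phi_o=0$ solves \eqref{eq:kirch} for $F$. Its oscillation is $2\|u\|_\infty$.

For a class $P$ and a set of nodes $J$, let $F^{P,J}$ be the restriction of $F$ to the edges between $\{i^+:i\in P\cap J\}$ and $\{j^-:j\notin J\}$. No index occurs in both sets. So Lemma \ref{lem:block} applies, and the potential of $F^{P,J}$ has oscillation at most $3\kappa$. If $J$ is a uniformly random subset, then $F=4\sum_P\E_JF^{P,J}$. For every antisymmetric array, \eqref{eq:kirch} has a solution that is unique up to a constant and depends linearly on the array. Since $\osc$ is a seminorm, $2\|u\|_\infty\le12N\kappa$.
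\end{proof}

\begin{lemma}\label{lem:type}
(a) If $B\ge1$ is an integer, $\max_i\beta_i\le B$ and $\|\gamma\|\le R'$, then $w(\beta,\gamma)$ is of type $(2B+1,4e^{2R'+1})$. For $R'=R$ this gives $6N\kappa=\Lambda$.

(b) We have $\|\beta^*\|_\infty\le\frac32(\log b_n+\|\gamma^*\|)$, and $w^*$ is of a type with $6N\kappa\le CL_n$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
(a) One class consists of the nodes with $\beta_i\le-B$. For these, $\beta_i+\beta_j\le0$ for every $j$, so \eqref{eq:mu} gives $w_{ij}e^{-\beta_i-\beta_j}\in[e^{-R'}/4,e^{R'}]$. The other classes are $\{i:l-1<\beta_i\le l\}$ for $l=-B+1,\dots,B$. For these, $w_{ij}e^{|l-1/2+\beta_j|}\in[e^{-R'-1/2}/4,e^{R'+1/2}]$.

(b) By \eqref{eq:mu}, $|\beta_i^*+\beta_j^*|\le\log b_n+\|\gamma^*\|$ for $i\neq j$. Also $2\beta_i^*$ is a signed sum of three such pair sums, which gives the first claim. For the second, apply (a) with $R'=\|\gamma^*\|$, and note that $w^*$ is also of type $(1,b_n/4)$.
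\end{proof}

\begin{lemma}\label{lem:theta}
Assume \eqref{eq:A} with $B$ fixed, and $M_n\to\infty$. Put $\theta_i=e^{\beta_i^*}$ and $\Theta=\sum_i\theta_i$. Then for large $n$,
\[
\mu^*_{ij}\asymp w^*_{ij}\asymp\theta_i\theta_j,\qquad v_{ii}\asymp\E d_i\asymp\theta_i\Theta,\qquad M_n\asymp\Theta^2,\qquad\nu_n\lesssim1/D_n .
\]
\end{lemma}

\begin{proof}
The first relation holds because $\pi^*_{ij}$ is bounded above and $|z_{ij}^\top\gamma^*|\le R$. It gives $\Theta\to\infty$. Since $\max_i\theta_i$ is bounded, the next two relations follow.

For the last, suppose $\|Vu\|_\infty\le\min_iv_{ii}$. Let $\Pi$ be the stochastic matrix with $\Pi_{ii}=0$ and $\Pi_{ij}=w_{ij}^*/v_{ii}\gtrsim\theta_j/\Theta$. Then $\|u+\Pi u\|_\infty\le1$. Any two rows satisfy $\sum_j\min(\Pi_{ij},\Pi_{i'j})\ge c$, so $\osc(u)\le2+(1-c)\osc(u)$. Finally $2\|u\|_\infty\le1+\osc(u)\le1+2/c$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:stable} and \ref{prop:private}}

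We prove the next lemma together with Proposition \ref{prop:stable}.

\begin{lemma}\label{lem:slope}
Let $\gamma,\gamma+h\in\Gamma$, and put $\lambda(\gamma)=\lambda_{\min}(H(w[d^+,\gamma]))$. For every graph,
\begin{align*}
\|Q_c(\gamma+h)-Q_c(\gamma)\|&\le\tfrac12\|d^+\|_1\|h\|,\\
h^\top\{Q_c(\gamma+h)-Q_c(\gamma)\}&\ge e^{-3}\lambda(\gamma)\|h\|\min(\|h\|,1/\Lambda).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:stable} and Lemma \ref{lem:slope}]
The map \eqref{eq:profile} need not be differentiable, so we smooth it. For $0<t\le1$, add $t\sum_i\log(B-\beta_i)$ to its objective. The new objective is strictly concave on $(-\infty,B)^n$ and tends to $-\infty$ at the boundary. It is at most $\sum_i\{x_i\beta_i+\max(0,\log(B-\beta_i))\}$, and its value at $(B-1)\mathbf 1$ does not depend on $t$. So it has a unique maximizer $\beta^t(x,\gamma)$, which stays bounded as $t\downarrow0$. Comparison with any fixed interior point shows that every limit point maximizes the original objective. Hence $\beta^t(x,\gamma)\to\beta(x,\gamma)$.

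The maximizer is characterized by
\begin{equation}\label{eq:foc}
\sum_{j\ne i}\mu_{ij}(\beta^t,\gamma)+\frac{t}{B-\beta_i^t}=x_i,\qquad i=1,\dots,n.
\end{equation}
The Jacobian in $\beta$ is $V(w)+K$, where $w=w(\beta^t,\gamma)$ and $K_{ii}=t/(B-\beta_i^t)^2$. Thus $\beta^t$ is smooth in $(x,\gamma)$. By Lemmas \ref{lem:wls} and \ref{lem:type}(a), the solution of \eqref{eq:wls} obeys $\|u(f)\|_\infty\le\Lambda\|f\|_{\max}$.

If $x$ moves with velocity $\dot x$, then $\dot\beta=(V(w)+K)^{-1}\dot x$. For every symmetric $f$,
\[
\sum_{i<j}f_{ij}\dot\mu_{ij}=\sum_i\dot\beta_i\sum_{j\ne i}w_{ij}f_{ij}=u(f)^\top\dot x .
\]
Taking $f_{ij}=\operatorname{sign}(\dot\mu_{ij})$ gives $\|\dot\mu\|_1\le\Lambda\|\dot x\|_1$. If instead $\gamma$ moves with velocity $h$, then $\dot\beta=-u(f)$ with $f_{ij}=z_{ij}^\top h$, so $\|\dot\beta\|_\infty\le\Lambda\|h\|$. Integrating along segments and letting $t\downarrow0$ proves \eqref{eq:lip-x} and \eqref{eq:lip-g}.

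The Jacobian $J$ of $\gamma\mapsto\sum_{i<j}z_{ij}\mu_{ij}(\beta^t(x,\gamma),\gamma)$ is the symmetric Schur complement given by
\[
h^\top Jh=\min_u\Big\{\sum_{i<j}w_{ij}(z_{ij}^\top h-u_i-u_j)^2+u^\top Ku\Big\}.
\]
This is at least $h^\top H(w)h$. Taking $u=0$ and using \eqref{eq:foc} shows that it is at most $\frac12\|x\|_1\|h\|^2$. Put $x=d^+$, integrate, and let $t\downarrow0$ using dominated convergence. We get the first inequality of the lemma, and
\[
h^\top\{Q_c(\gamma+h)-Q_c(\gamma)\}\ge\int_0^1h^\top H(w[d^+,\gamma+vh])h\,dv .
\]
When $v\|h\|\le1/\Lambda$, \eqref{eq:lip-g} shows that each $\pi_{ij}$ is within $3$ of its value at $v=0$. The integrand is then at least $e^{-3}\lambda(\gamma)\|h\|^2$, and it is nonnegative elsewhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:private}]
Changing at most $k_n$ edges moves $y$ by at most $k_n$, and moves $d$ and $d^+$ by at most $2k_n$ in $\ell_1$ norm. By \eqref{eq:lip-x}, $Q_c(\gamma)$ moves by at most $3\Lambda k_n$ for every $\gamma\in\Gamma$. So \eqref{eq:kng} and its integral each change by a factor of at most $e^{\epsilon_n/4}$. The mass function of $\tilde d$ changes by a factor of at most $e^{2k_n/(4s_n)}=e^{\epsilon_n/2}$. Finally, $\hb$ is a function of $(\tilde d,\hg)$.
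\end{proof}

\subsection{Error bound between $\hg$ and the root of $Q_c$}

\begin{lemma}\label{lem:sample}
Suppose $M_n\to\infty$ and $B^2s_n\ell_n/I_n\to0$. Suppose that, with high probability, $Q_c$ has a root $\bar\gamma$ with $\|\bar\gamma\|\le R-1/2$ and $\lambda(\bar\gamma)\ge cI_n$. Then $\|\hg-\bar\gamma\|=O_p(Bs_n\ell_n/I_n)$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $\|d^+\|_1\le4M_n$ with high probability. Condition on a graph for which this and the hypothesis hold. Lemma \ref{lem:slope} gives, for $\gamma\in\Gamma$,
\[
c'I_n\min(\|\gamma-\bar\gamma\|,1/\Lambda)\le\|Q_c(\gamma)\|\le2M_n\|\gamma-\bar\gamma\| .
\]
For large $n$ the ball of radius $\sigma/M_n$ about $\bar\gamma$ lies in $\Gamma$. So the integral of \eqref{eq:kng} is at least $c(\sigma/M_n)^p$. Put $a_n=I_n/(\Lambda\sigma)$. Integrating separately over $\|\gamma-\bar\gamma\|\le1/\Lambda$ and the rest of $\Gamma$, we obtain for $t>0$
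\[
\P\big(\|\hg-\bar\gamma\|>t\sigma/I_n\mid G\big)\lesssim(M_n/I_n)^pe^{-ct}+(\Lambda M_n/I_n)^pa_n^pe^{-ca_n}.
\]
Since $\Lambda\asymp B$, the hypothesis says $a_n/\ell_n\to\infty$, so the second term tends to zero. With $t=C\ell_n$, the first is arbitrarily small for large $C$.
\end{proof}

\subsection{Error bounds for the moment equations}\label{sec:eqs}

Here $u(f)$ denotes the solution of \eqref{eq:wls} with $w=w^*$ and $K=0$. Let $L\ge1$ satisfy $\|u(f)\|_\infty\le L\|f\|_{\max}$ for all $f$. By Lemmas \ref{lem:wls} and \ref{lem:type}, we may take $L=CL_n$ in general, and $L=\Lambda$ under \eqref{eq:A}. Let $U$ be the $n\times p$ matrix with $Ug=u((z_{ij}^\top g)_{ij})$ for all $g\in\R^p$. Its rows $U_i^\top$ satisfy $\|U_i\|\le L$. The residuals $\tilde z_{ij}=z_{ij}-U_i-U_j$ satisfy
\begin{equation}\label{eq:resid}
\|\tilde z_{ij}\|\le3L,\qquad\sum_{j\ne i}w_{ij}^*\tilde z_{ij}=0,\qquad H=\sum_{i<j}w_{ij}^*\tilde z_{ij}\tilde z_{ij}^\top .
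\end{equation}
Write $\|h\|_V^2=h^\top Vh$ and $\|g\|_H^2=g^\top Hg$. Given $(x,y')$, put
\[
h^0=V^{-1}(x-\E d),\qquad q=\|h^0\|_V^2,\qquad\zeta=y'-\E y-U^\top(x-\E d),
\]
\[
r=(\|\zeta\|+Lq)/I_n,\qquad\delta=\|h^0\|_\infty+Lr .
\]

\begin{lemma}\label{lem:fixed}
(a) If $L\|h^0\|_\infty\le1/16$, then the first $n$ equations of \eqref{eq:moment}, with $\gamma=\gamma^*$, have a solution with $\|\beta-\beta^*\|_\infty\le2\|h^0\|_\infty$.

(b) If $L\delta\le10^{-4}$, then \eqref{eq:moment} has a solution with $\|\gamma-\gamma^*\|\le25r$ and $\|\beta-\beta^*\|_\infty\le27\delta$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma^*+g$ and $\beta=\beta^*+h-Ug$. Then $t_{ij}:=\pi_{ij}-\pi_{ij}^*=h_i+h_j+\tilde z_{ij}^\top g$. Define $f_{ij}$ by $\mu_{ij}-\mu_{ij}^*=w_{ij}^*(t_{ij}+f_{ij})$. By \eqref{eq:mu}, $|f_{ij}|\le e^{|t_{ij}|}-1-|t_{ij}|\le t_{ij}^2$ when $|t_{ij}|\le1$. By \eqref{eq:resid}, the system \eqref{eq:moment} says that $(h,g)$ is a fixed point of the continuous map
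\[
h'=h^0-u(f),\qquad g'=H^{-1}\Big(\zeta-\sum_{i<j}w_{ij}^*\tilde z_{ij}f_{ij}\Big).
\]
Its first $n$ equations alone say $h'=h$.

(a) Fix $g=0$. If $\|h\|_\infty\le2\|h^0\|_\infty$, then $\|h'\|_\infty\le\|h^0\|_\infty+16L\|h^0\|_\infty^2\le2\|h^0\|_\infty$. Apply Brouwer's theorem.

(b) Consider the compact convex set
\[
\|h\|_\infty\le2\delta,\qquad\|h\|_V\le2\sqrt q+r\sqrt{I_n},\qquad\|g\|_H\le25r\sqrt{I_n}.
\]
On it $\|g\|\le25r$ and $|t_{ij}|\le79\delta$. By \eqref{eq:resid},
\[
S^2:=\sum_{i<j}w^*_{ij}t_{ij}^2=\|h\|_V^2+\|g\|_H^2\le8q+627r^2I_n .
\]
Since $u(f)$ is a weighted least squares coefficient, $\|u(f)\|_V^2\le\sum_{i<j}w^*_{ij}f_{ij}^2$. Therefore
\[
\|h'\|_\infty\le\delta+L(79\delta)^2,\qquad\|h'\|_V\le\sqrt q+79\delta S,
\]
\[
\|g'\|_H\le I_n^{-1/2}(\|\zeta\|+3LS^2)\le(24+1881Lr)\,r\sqrt{I_n}.
\]
As $Lr\le\delta\le L\delta\le10^{-4}$, the set is mapped into itself. Apply Brouwer's theorem again.
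\end{proof}

\begin{lemma}\label{lem:inputs}
Suppose $\nu_n\log n\to0$. For $(x,y')=(d,y)$ we have $\|h^0\|_\infty=O_p(\sqrt{\nu_n\log n})$ and $r=O_p(Ln/I_n)$. For $(x,y')=(\tilde d,\tilde y)$ we have $\|h^0\|_\infty=O_p(\delta_n)$ and $r=O_p(Ln(1+s_n^2\nu_n)/I_n)$.
\end{lemma}

\begin{proof}
Without noise, $h_i^0$ is a sum of independent centred terms bounded by $2\nu_n$, with variance $(V^{-1})_{ii}\le\nu_n$. Bernstein's inequality and a union bound give the claim for $h^0$. Also $\E q=n$, and $\zeta=\sum_{i<j}\tilde z_{ij}(a_{ij}-\mu_{ij}^*)$ has $\E\|\zeta\|^2=\operatorname{tr}H\le n^2/8$.

The noise satisfies $\P(|\xi_i|>t)\le2e^{-t/(4s_n)}$ and $\E\xi_i^2=\{2\sinh^2(1/(8s_n))\}^{-1}\le32s_n^2$. It therefore adds $O_p(s_n\nu_n\log n)$ to $\|h^0\|_\infty$, at most $32s_n^2n\nu_n$ to $\E q$, and $O_p(Ls_n\sqrt n)$ to $\|\zeta\|$. Finally $\nu_n\ge1/v_{11}\ge4/n$, so $s_n\sqrt n\le n+s_n^2\le n(1+s_n^2\nu_n)$.
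\end{proof}

\begin{lemma}\label{lem:beta}
Under \eqref{eq:A}, if $B\delta_n\to0$ then $\|\hb-\beta^*\|_\infty\le O_p(\delta_n)+\Lambda\|\hg-\gamma^*\|$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:fixed}(a) and \ref{lem:inputs}, with high probability there is $\beta'$ with $\sum_{j\ne i}\mu_{ij}(\beta',\gamma^*)=\tilde d_i$ for all $i$, $\|\beta'-\beta^*\|_\infty=O_p(\delta_n)$ and $\max_i\beta'_i\le B$. The integers $\tilde d_i$ are then positive, so $\tilde d^+=\tilde d$. By concavity $\beta'=\beta(\tilde d^+,\gamma^*)$. Now use \eqref{eq:lip-g}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

When degrees are small, $\beta(d^+,\gamma^*)$ need not be near $\beta^*$, and Lemma \ref{lem:fixed} is not available. Instead we construct an explicit approximate fit and pass from it to the exact fit by \eqref{eq:lip-x}.

\begin{lemma}\label{lem:sparse}
Assume \eqref{eq:A} with $B$ fixed, and $M_n\to\infty$. Then
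\[
\|Q_c(\gamma^*)\|=O_p(\sqrt{M_n}),\qquad\lambda(\gamma^*)\ge cI_n-O_p(\sqrt{M_n}).
\]
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:theta} throughout; in particular $\Theta\asymp\sqrt{M_n}$ and $\sum_i\theta_i^2\lesssim\Theta$. Put
\[
X_i=\frac{d_i-\E d_i}{v_{ii}},\qquad\tau_i=\max\{1+X_i,\,1/M_n\},\qquad\omega_{ij}=w_{ij}^*\tau_i\tau_j .
\]
Then $\E X_i^2=1/v_{ii}$ and $|\tau_i-1|\le|X_i|$. Also $\E|X_i|\le2$, because $\E|a_{ij}-\mu_{ij}^*|=2w_{ij}^*$.

\smallskip\noindent\emph{Step 1: the truncation.}
We have $1+X_i=(d_i-q_i)/v_{ii}$, where $q_i=\sum_{j\ne i}(\mu^*_{ij})^2\lesssim\theta_i^2\Theta$. So the negative part of $1+X_i$ has mean at most
\[
(q_i/v_{ii})\,\P(|X_i|>1)\le q_i/v_{ii}^2\lesssim1/\Theta .
\]
Hence $\E\sum_i\theta_i(\tau_i-1-X_i)\lesssim1$. Since $\E\sum_j\theta_j(1+|X_j|)\le3\Theta$,
\begin{equation}\label{eq:trunc}
\sum_{i<j}w^*_{ij}\big|\tau_i\tau_j-(1+X_i)(1+X_j)\big|\lesssim\sum_i\theta_i(\tau_i-1-X_i)\sum_j\theta_j(1+|X_j|)=O_p(\Theta).
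\end{equation}

\smallskip\noindent\emph{Step 2: sums weighted by $\omega$.}
Let $f$ be a nonrandom symmetric array with $\|f\|_{\max}\lesssim1$. We claim that
\begin{align}
\sum_i\Big|\sum_{j\ne i}f_{ij}(\omega_{ij}-w_{ij}^*)-X_i\sum_{j\ne i}f_{ij}w^*_{ij}\Big|&=O_p(\Theta),\label{eq:rows}\\
\sum_{i<j}f_{ij}(\omega_{ij}-w^*_{ij})&=O_p(\Theta).\label{eq:total}
\end{align}
By \eqref{eq:trunc}, the left side of \eqref{eq:rows} is at most $\sum_i(1+|X_i|)|Y_i|+O_p(\Theta)$, where $Y_i=\sum_{j\ne i}f_{ij}w_{ij}^*X_j$. This $Y_i$ is a linear form in the centred edge variables, with all coefficients $O(\theta_i/\Theta)$. Split it as $Y_i'+Y_i''$, where $Y'_i$ collects the edges at node $i$. Then $Y_i''$ is independent of $X_i$ and has variance $O(\theta_i^2M_n/\Theta^2)$, so $\E(1+|X_i|)|Y_i''|\lesssim\theta_i$. By Cauchy--Schwarz,
\[
\E(1+|X_i|)|Y_i'|\lesssim(1+v_{ii}^{-1/2})(\theta_i/\Theta)v_{ii}^{1/2}\lesssim\theta_i .
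\]
Summing over $i$ proves \eqref{eq:rows}. Next, $\sum_iX_i\sum_{j\ne i}f_{ij}w^*_{ij}$ is a linear form in the centred edge variables with bounded coefficients, so its variance is $O(M_n)$. Together with \eqref{eq:rows}, this proves \eqref{eq:total}.

\smallskip\noindent\emph{Step 3: the approximate fit.}
Let $\beta_i^0=\beta_i^*+\log\tau_i$, $\mu^0=\mu(\beta^0,\gamma^*)$ and $\psi_i=e^{\beta_i^0}-\theta_i$. Then $|\psi_i|\le\theta_i|X_i|\lesssim|d_i-\E d_i|/\Theta$. Therefore
\[
\E\|\psi\|^2\lesssim1,\qquad\E\sum_i\psi_i^4\lesssim\Theta^{-4}\sum_i(3v_{ii}^2+v_{ii})\lesssim1/\Theta .
\]
By the second bound and \eqref{eq:A}, $\max_i\beta_i^0\le B$ with high probability. We work on this event.

With $t_{ij}=\tau_i\tau_j-1>-1$, we have exactly $\mu^0_{ij}-\mu^*_{ij}=w^*_{ij}t_{ij}/(1+\mu_{ij}^*t_{ij})$. Since $1+\mu_{ij}^*t_{ij}\ge1-\mu_{ij}^*$, this differs from $w_{ij}^*t_{ij}=\omega_{ij}-w^*_{ij}$ by at most $(\mu_{ij}^*t_{ij})^2$. Moreover $\mu^*_{ij}|t_{ij}|\lesssim|\psi_i\theta_j+\theta_i\psi_j+\psi_i\psi_j|$. Hence
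\begin{equation}\label{eq:approx}
\|(\mu^0-\mu^*)-(\omega-w^*)\|_1\lesssim\|\psi\|^2(\|\theta\|^2+\|\psi\|^2)=O_p(\Theta).
\end{equation}
Let $x_i^0=\sum_{j\ne i}\mu_{ij}^0$. By \eqref{eq:approx} and \eqref{eq:rows} with $f\equiv1$, we get $\|x^0-d\|_1=O_p(\Theta)$. Also $\|d^+-d\|_1\le1$. As $\beta^0$ is feasible and stationary in \eqref{eq:profile}, it equals $\beta(x^0,\gamma^*)$. So \eqref{eq:lip-x} gives, for $\widehat\mu=\mu[d^+,\gamma^*]$,
\begin{equation}\label{eq:exact}
\|\widehat\mu-\mu^0\|_1=O_p(\Theta).
\end{equation}

\smallskip\noindent\emph{Step 4: the score.}
Write
\[
Q_c(\gamma^*)=\sum_{i<j}z_{ij}(\widehat\mu_{ij}-\mu^0_{ij})+\sum_{i<j}z_{ij}(\mu^0_{ij}-\mu^*_{ij})-(y-\E y).
\]
The first term is $O_p(\Theta)$ by \eqref{eq:exact}, and the second by \eqref{eq:approx} and \eqref{eq:total}. The third has second moment at most $M_n$.

\smallskip\noindent\emph{Step 5: the information.}
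Let $\widehat w=w[d^+,\gamma^*]$. For a unit vector $h$, let $u$ attain the minimum in \eqref{eq:VH} for $\widehat w$, and put $e_{ij}=z_{ij}^\top h-u_i-u_j$. By Lemmas \ref{lem:wls} and \ref{lem:type}(a), $\|u\|_\infty\le\Lambda$, so $|e_{ij}|\le3\Lambda$. All the degree parameters involved are at most $B$, so $\widehat w_{ij}\asymp\widehat\mu_{ij}$ and $\mu^0_{ij}\asymp\omega_{ij}$. By \eqref{eq:exact}, uniformly in $h$,
\[
h^\top H(\widehat w)h=\sum_{i<j}\widehat w_{ij}e_{ij}^2\ge c\sum_{i<j}\omega_{ij}e_{ij}^2-O_p(\Theta).
\]
In the notation of Section \ref{sec:eqs} with $L=\Lambda$, we have $e_{ij}=\tilde z_{ij}^\top h-u_i'-u_j'$, where $u'=u-Uh$ and $\|u'\|_\infty\le2\Lambda$. Expanding the square and dropping $(u_i'+u_j')^2$ gives
\[
\sum_{i<j}\omega_{ij}e_{ij}^2\ge h^\top\Big(\sum_{i<j}\omega_{ij}\tilde z_{ij}\tilde z_{ij}^\top\Big)h-4\Lambda\sum_i\Big\|\sum_{j\ne i}\omega_{ij}\tilde z_{ij}\Big\|.
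\]
By \eqref{eq:resid} and \eqref{eq:total}, applied entrywise, the matrix in parentheses is $H+O_p(\Theta)$. By \eqref{eq:resid} and \eqref{eq:rows}, applied to the coordinates of $\tilde z$, the last sum is $O_p(\Theta)$. Neither error depends on $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $I_n\le M_n$ and $\sqrt{M_n}/I_n\to0$, we have $M_n\to\infty$. By Lemma \ref{lem:sparse}, $\lambda(\gamma^*)\ge cI_n$ with high probability, and
\[
t:=e^3\|Q_c(\gamma^*)\|/\lambda(\gamma^*)=O_p(\sqrt{M_n}/I_n).
\]
So $t\le1/\Lambda$ with high probability. Lemma \ref{lem:slope} then gives $h^\top Q_c(\gamma^*+h)\ge0$ whenever $\|h\|=t$. A continuous vector field with this property has a zero in the closed ball, by Brouwer's theorem. Thus $Q_c(\bar\gamma)=0$ for some $\bar\gamma$ with $\|\bar\gamma-\gamma^*\|\le t$. By \eqref{eq:lip-g} and \eqref{eq:mu}, $\lambda(\bar\gamma)\ge e^{-3}\lambda(\gamma^*)$. Lemma \ref{lem:sample} now gives $\|\hg-\bar\gamma\|=O_p(s_n\ell_n/I_n)$, which proves the bound for $\hg$. The bound for $\hb$ follows from Lemma \ref{lem:beta} and $\nu_n\lesssim1/D_n$.
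\end{proof}

\subsection{Proofs of Theorems \ref{thm:grow}, \ref{thm:moment} and \ref{thm:equiv}}

\begin{proof}[Proof of Theorem \ref{thm:grow}]
Take $(x,y')=(d,y)$ and $L=\Lambda\asymp B$. By Lemma \ref{lem:inputs},
\[
L\delta=O_p\big(B\sqrt{\nu_n\log n}+B^3n/I_n\big)=o_p(1).
\]
By Lemma \ref{lem:fixed}(b), the MLE $(\bar\beta,\bar\gamma)$ exists with high probability, with $\|\bar\gamma-\gamma^*\|=O_p(Bn/I_n)$ and $\|\bar\beta-\beta^*\|_\infty=o_p(1)$. So with high probability $d^+=d$, $\bar\beta=\beta(d,\bar\gamma)$, $Q_c(\bar\gamma)=0$ and, by \eqref{eq:mu}, $\lambda(\bar\gamma)\ge I_n/2$. Also $M_n\ge I_n\to\infty$. Lemma \ref{lem:sample} gives
\begin{equation}\label{eq:close}
\|\hg-\bar\gamma\|=O_p(Bs_n\ell_n/I_n).
\end{equation}
This proves the bound for $\hg$, and Lemma \ref{lem:beta} gives the bound for $\hb$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Take $(x,y')=(\tilde d,\tilde y)$ and $L=CL_n$. Since $L_n\ge1$, we have $\nu_n\log n\to0$. Lemma \ref{lem:inputs} gives $r=O_p(r_n'')$ and $\delta=O_p(\delta_n+L_nr_n'')$, so $L\delta=o_p(1)$. Apply Lemma \ref{lem:fixed}(b). The solution is unique, because $I_n>0$ makes $\sum_{i<j}\log(1+e^{\pi_{ij}})$ strictly convex in $(\beta,\gamma)$.
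\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
We have $I_n\gtrsim M_n\ge nD_n/2$, $\nu_n\lesssim1/D_n$ and $\ell_n=O(1)$. So the conditions of the first part of Theorem \ref{thm:grow} hold, and \eqref{eq:close} gives the bound. The last assertion follows from $\lambda_{\max}(H)\le M_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

In this subsection $c=1/200$. Let $\P$ and $\P'$ be two models whose $\pi_{ij}$ differ by at most $2r\le1$. Suppose they agree outside a set of pairs that contains at most $m$ edges in expectation under $\P$. By \eqref{eq:mu}, the divergence for one pair is at most $\frac e2(2r)^2$ times its edge probability under $\P$. So
\begin{equation}\label{eq:KL}
\KL(\P'\,\|\,\P)\le8r^2m .
\end{equation}
Similarly, the two graphs can be coupled to differ in at most $6rm$ edges on average. If two graphs differ in at most $t$ edges, the output probabilities of $T$ differ by a factor of at most $e^{\epsilon_n\lceil t/k_n\rceil}\le e^{1+t/s_n}$. By Markov's inequality, for every $t>0$ and every event $E$ determined by $T$,
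\begin{equation}\label{eq:group}
\P'(E)\le e^{1+t/s_n}\P(E)+6rm/t .
\end{equation}

(1) Let $\P$ and $\P'$ correspond to $\gamma^*$ and $\gamma'$, with $m=M_n$, and let $E=\{\|T-\gamma'\|<r\}$. If $s_n\le\sqrt{M_n}$, then $r\le2c/\sqrt{M_n}$, and \eqref{eq:KL} with Pinsker's inequality gives $\P'(E)\le\P(E)+4c$. Otherwise $r\le2cs_n/M_n$, and \eqref{eq:group} with $t=s_n$ gives $\P'(E)\le e^2\P(E)+12c$. If both error probabilities were below $1/10$, we would have $\P'(E)>0.9$ and $\P(E)<0.1$. This contradicts either inequality.

(2) Let $\P$ correspond to $\beta^*$. The events $E_i=\{\|T-\beta^{(i)}\|_\infty<r\}$ are disjoint. So some node $i$ with expected degree at most $D$ has $\P(E_i)\le n^{-1/2}$. Let $\P'$ correspond to $\beta^{(i)}$, with $m=D$.

If $s_n\log n/D\le\sqrt{\log n/D}$, then \eqref{eq:KL} is at most $32c^2\log n$. The data processing inequality gives $\P'(E_i)\log(1/\P(E_i))\le\KL(\P'\|\P)+\log2$, so $\P'(E_i)\le64c^2+o(1)$. Otherwise $r\le2cs_n\log n/D$, and \eqref{eq:group} with $t=s_n(\log n)/4$ gives $\P'(E_i)\le en^{-1/4}+48c$. In both cases $\P'(E_i)\le1/2$ for large $n$.

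(3) Under $(\beta^*,0)$ all pairs have the same probability $\mu_0$, and $M_n\ge n^2\mu_0/4$. The alternative keeps the probabilities within groups, and lowers those between groups by at most $2r\mu_0$. Couple the graphs by deleting edges between the groups independently. Then $y$ is unchanged, and $d_i$ falls by a binomial variable $\Delta_i$ with
\[
\E\Delta_i\le nr\mu_0\le4cs_n/\sqrt n .
\]
As $s_n\ge\sqrt n$, it follows that $\E\Delta_i^2\le(16c^2+4c)s_n^2/n$.

Two laws whose log-likelihood ratio is bounded by $t$ in absolute value have total variation distance at most $t$, and hence divergence at most $2t^2$. Shifting $\xi_i$ by $\Delta_i$ gives $t=\Delta_i/(4s_n)$. By independence of the noise and joint convexity of the divergence, the two laws of $(\tilde d,\tilde y)$ have divergence at most
\[
\sum_i\E\Delta_i^2/(8s_n^2)\le2c^2+c/2\le c .
\]
By Pinsker's inequality their total variation distance is at most $1/20$. The two values of $\gamma$ differ by $2r$, so the two error probabilities sum to at least $19/20$. \qed

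\end{document}
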